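# How much friction does steered Monte Carlo need? Sharp acceptance bounds for non-local collective variable updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-local Monte Carlo moves can be built by steering a collective variable with constrained Langevin dynamics. In recent experiments by Schönle et al., such moves always performed best without friction. We ask when this is to be expected. We prove upper bounds on the acceptance probability of the discretized algorithm that hold for every potential, non-linear collective variable and schedule. They show that the thermostat acts in two ways: it adds heat capacity, which helps to bridge an entropy difference between the end states, and it adds drag. In a limit of many degrees of freedom and long trajectories, we show that the bound is attained, which gives the best possible acceptance probability and the optimal friction in closed form. Zero friction is optimal exactly when the entropy difference is below an explicit threshold. We also give a Gaussian model in which overdamped steering has polynomial cost, whereas frictionless steering has exponential cost for every schedule.

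## I. Introduction

Markov chains with local updates rarely cross between the metastable states of a molecular system. If a collective variable (CV) distinguishes these states, one can propose a new value of the CV, drive the system there, and accept the result according to the work performed [2–4]. Schönle, Carbone, Gabrié, Lelièvre and Stoltz [1] formulated this method for non-linear CVs and underdamped Langevin dynamics, and proved its reversibility. In all four of their test systems, frictionless steering performed best, by up to two orders of magnitude. This raises the question of whether the thermostat should ever be switched on, and if so, how strongly.

A first group of related results comes from stochastic thermodynamics. The mean dissipation of Langevin dynamics is bounded below in terms of a transport distance between the end states [5–7], and in terms of the exchanged heat or entropy [8, 9]. These results identify the two mechanisms that appear below. However, a lower bound on the mean dissipation gives no upper bound on the acceptance probability. A protocol that is nearly perfect half of the time and fails badly otherwise has a huge mean dissipation, yet it is a good Monte Carlo move.

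A second group concerns Monte Carlo methods directly. The heat capacity limits the efficiency of Metropolis algorithms [10] and of replica exchange [11]. Predescu [12] bounded the acceptance of a given proposal by a Rényi divergence between the direct and reverse moves; for a steered move, this divergence still depends on the whole protocol. Without a thermostat, conservation of phase space volume is a known obstruction in plasma physics [13], in the thermodynamics of small systems [14] and for normalizing flows [15].

In this article, we bound the acceptance probability itself, at any friction and uniformly over all protocols, and we show that the bound is asymptotically attained. Consider a move of duration $T$ and friction $\gamma$, with $n$ unconstrained degrees of freedom. Suppose that its end states have heat capacity $C$, differ in entropy by $\Delta S$, and lie a distance $L$ apart in the unconstrained coordinates. In the limit made precise in Theorem II.3, the best possible acceptance probability is

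$$
2\Phi\left(-\frac12\sqrt{\frac{\Delta S^2}{C+n\gamma T/2}+\frac{2\gamma L^2}{T}}\right), \tag{1.1}
$$

where $\Phi$ is the standard normal distribution function. To our knowledge, neither this formula nor the finite-dimensional bounds behind it were known. The upper bounds use a discrete kinetic version of the forward–backward martingale decomposition of Lyons and Zheng [16]. The matching construction combines scale-invariant driving [17, 18] with a controllability theorem of Kazandjian, Pozzoli and Sigalotti [19].

We recall the algorithm in Sec. II A and introduce two effective parameters in Sec. II B. The upper bounds are stated in Sec. II C and the optimal friction is determined in Sec. II D. Section III treats two examples, and Sec. IV concludes. The proofs are in the appendices.

## II. Friction and the acceptance of a steered move

### A. The steered move

We use the normalized algorithm of Ref. [1], with unit mass and temperature. The target density is proportional to $\mathrm e^{-V}$ on $\mathbb R^d$. The CV $\xi:\mathbb R^d\to\mathbb R^\ell$ has a gradient of full rank, and $n=d-\ell$. Set

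$$
\widetilde V=V+\tfrac12\log\det(\nabla\xi^\top\nabla\xi),\qquad \widetilde H(q,p)=\widetilde V(q)+\tfrac12|p|^2 .
$$

A move from $z_0$ to $z_1$ consists of $K\ge2$ steps of size $h$, so that $T=Kh$ and $t_k=kh$. It follows a schedule $(z(t_k),v_z(t_k))$ with zero initial and final velocity. Let $\alpha=\gamma h/4$; the parameters of Ref. [1] are $\alpha_1=\alpha$ and $\alpha_2=h^2$.

Each step begins and ends with a thermostat update. This update changes only the component $u$ of the momentum tangent to the level set of $\xi$, by

$$
u\mapsto\frac{(1-\alpha)u+2\sqrt\alpha\,G}{1+\alpha},
$$

where $G$ is a standard Gaussian vector in the tangent space. In between, one performs the RATTLE update

$$
\begin{aligned}
p^{k+1/2}&=p^{k+1/4}-\tfrac h2\nabla\widetilde V(q^k)+\nabla\xi(q^k)\lambda^{k+1/2},\\
q^{k+1}&=q^k+h\,p^{k+1/2},\\
p^{k+3/4}&=p^{k+1/2}-\tfrac h2\nabla\widetilde V(q^{k+1})+\nabla\xi(q^{k+1})\lambda^{k+3/4}.
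\end{aligned}\tag{2.1}
$$

The multipliers enforce $\xi(q^{k+1})=z(t_{k+1})$ and $\nabla\xi(q^{k+1})^\top p^{k+3/4}=v_z(t_{k+1})$. The work $\mathcal W$ is the sum of the changes of $\widetilde H$ over the RATTLE updates. As in Ref. [1], we assume that these updates are well defined and are inverted by their backward versions. This is automatic for a linear CV.

For $i=0,1$, let $\mu_i$ be the probability measure with density $\mathrm e^{-\widetilde H}/\mathcal Z_i$ with respect to the Liouville measure on $\{\xi(q)=z_i,\ \nabla\xi(q)^\top p=0\}$. Under $\mu_i$, the position follows the target conditioned on $\xi=z_i$, and the momentum is a standard Gaussian in the tangent space. We write

$$
s_i=\widetilde H+\log\mathcal Z_i .
$$

The mean of $s_i$ under $\mu_i$ is the entropy of the end state, and its variance is the heat capacity.

Let $\mathbb P$ be the law of the path started from $\mu_0$. Let $\overline{\mathbb P}$ be the law of the backward path started from $\mu_1$, which uses the same thermostat and the inverse RATTLE updates, read in forward order. The discrete Jarzynski–Crooks identity ([1, Appendix B], following [20]) states that

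$$
\frac{\mathrm d\overline{\mathbb P}}{\mathrm d\mathbb P}=\mathrm e^{-D},\qquad D=\mathcal W+\log(\mathcal Z_1/\mathcal Z_0). \tag{2.2}
$$

We study

$$
a=\mathbb E\big[1\wedge \mathrm e^{-D}\big]=1-\|\mathbb P-\overline{\mathbb P}\|_{\rm TV}. \tag{2.3}
$$

This is the mean acceptance probability of the jump when the CV proposal is reversible for the exact marginal of $\xi$.

Other proposals do not circumvent a small value of $a$. If the jump and its reverse are proposed with stationary densities $\pi$ and $\bar\pi$, the density of accepted jumps is $\mathbb E[\pi\wedge\bar\pi\mathrm e^{-D}]\le\max(\pi,\bar\pi)\,a$.

### B. Two effective parameters

Define

$$
\kappa=\frac{2\alpha}{1+\alpha^2},\qquad \chi=\frac{\kappa}{1+\kappa^2},\qquad \Gamma=(K-1)\chi,\qquad \tau=\frac{(K-1)h^2}{4\kappa}. \tag{2.4}
$$

We will see that the thermostat supplies an extra heat capacity $n\Gamma$, and that $\sqrt\tau$ is the distance over which the system can be dragged. As $h\to0$ with $\gamma$ and $T$ fixed, $\Gamma\to\gamma T/2$ and $\tau\to T/(2\gamma)$. The two quantities compete, since $\Gamma\tau\le T^2/4$ for every $\gamma>0$.

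Displacements are measured along directions that the constraint does not act on. Let $E$ be a subspace such that $\xi(q+e)=\xi(q)$ for all $q$ and all $e\in E$, for example the space of solvent coordinates. Let $\Pi$ be the orthogonal projection onto $E$, and set

$$
Y(q,p)=\Pi\Big(q+\tfrac h2p-\tfrac{h^2}4\nabla\widetilde V(q)\Big).
$$

The choice $E=\{0\}$ is always allowed, and we make it when $\gamma=0$.

Finally, let $\omega_i$ be the law on $\mathbb R\times E$ of

$$
\big(s_i(q,p)+\sqrt{n\Gamma}\,G_1,\ \ Y(q,p)+\sqrt\tau\,G_2\big),\qquad (q,p)\sim\mu_i, \tag{2.5}
$$

with independent standard Gaussians $G_1\in\mathbb R$ and $G_2\in E$. These blurred end states depend neither on the schedule nor on the potential along the way.

### C. Upper bounds

Each effect of the friction obeys an inequality without any error term.

**Theorem II.1.** *The following bounds hold for every potential, CV, schedule and step size.*

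*(i) If $\omega_i^E$ denotes the marginal of $\omega_i$ on $E$, then*

$$
a\le 1-\|\omega_0^E-\omega_1^E\|_{\rm TV}.
$$

*(ii) For every $t\in(-1,1)$,*

$$
a^2\le(1-t^2)^{-n\Gamma}\int \mathrm e^{ts_0}\,\mathrm d\mu_0\int \mathrm e^{-ts_1}\,\mathrm d\mu_1 . \tag{2.6}
$$

*(iii) If $\xi$ is linear and $V$ is convex on the two end level sets, whose entropies differ by $\Delta S$, then*

$$
a\le\exp\left(-\frac{\Delta S^2}{n(12+8\Gamma)+4|\Delta S|}\right). \tag{2.7}
$$

Adding one Gaussian coordinate to both end states would multiply the product of integrals in (2.6) by $(1-t^2)^{-1/2}$. In this sense, the thermostat is worth at most $2n\Gamma\le n\gamma T$ extra quadratic degrees of freedom.

In high dimension, the two obstructions combine.

**Theorem II.2.** *There is a universal constant $c_0$ such that, for every potential, CV, schedule and step size, and every half-space $\mathcal H\subset\mathbb R\times E$,*

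$$
a\le\omega_0(\mathcal H)+\omega_1(\mathcal H^c)+c_0\,n^{-1/5}. \tag{2.8}
$$

No mixing, convexity or near-equilibrium assumption is made. To read (2.8), take $E$ one-dimensional and suppose that $(s_i,Y)$ is close to a Gaussian vector with covariance $\operatorname{diag}(C,\sigma^2)$. If the two means differ by $(\Delta S,L)$, the best half-space gives approximately

$$
2\Phi\left(-\frac12\sqrt{\frac{\Delta S^2}{C+n\Gamma}+\frac{L^2}{\sigma^2+\tau}}\right).
$$

Theorems II.1 and II.2 are proved in Appendices B and C, using two pathwise identities from Appendix A.

### D. The optimal friction

We now fix the end states and optimize everything in between. For each $n$, let $U_0,U_1:\mathbb R^n\to\mathbb R$ be smooth and bounded below, with $\mathrm e^{-U_i}$ probability densities having finite second moments. Let $\mu_i$ have density $\mathrm e^{-s_i}$ on $\mathbb R^{2n}$, where $s_i=U_i(x)+|p|^2/2+\frac n2\log2\pi$. We assume that, for some numbers $S_i=S_i(n)$,

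$$
\frac{s_i-S_i}{\sqrt n}\Rightarrow\mathcal N(0,c)\ \text{ under }\mu_i,\qquad \frac{S_1-S_0}{\sqrt n}\to\delta . \tag{2.9}
$$

This is a central limit theorem for the energy, with heat capacity $c\ge1/2$ per degree of freedom. The potentials need not be Gaussian, of product form, or of the same shape.

Fix a speed $v\ge0$ and a unit vector $e\in\mathbb R^n$. A *tunnel* is a smooth potential $V(z,x)$ on $\mathbb R^{1+n}$, with $\mathrm e^{-V}$ integrable and CV $z$, such that

$$
V(0,x)=U_0(x),\qquad V(1,x)=U_1(x-vTe).
$$

For $g\ge0$, let $A_g(n,T,K)$ be the supremum of $a$ over all tunnels and all schedules from $0$ to $1$, with $h=T/K$ and $\gamma=2g/T$. Varying the tunnel amounts to steering with auxiliary intermediate potentials. This introduces no bias if the reverse move uses them in reverse order, since (2.2) involves only the work and the end states.

Our main result is the following.

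**Theorem II.3.** *Under assumption (2.9),*

$$
\lim_{n\to\infty}\ \lim_{T\to\infty}\ \lim_{K\to\infty}A_g(n,T,K)=2\Phi\Big(-\tfrac12\sqrt{I(g)}\Big),\qquad I(g)=\frac{\delta^2}{c+g}+4v^2g,
$$

*where the two inner limits may be taken either as upper or as lower limits.*

The proof is in Appendix D. With $\Delta S=\delta\sqrt n$, $C=cn$ and $L=vT$, this is formula (1.1). Minimizing the convex function $I$ answers the question of the introduction.

**Corollary II.4.** *For $v>0$, the limiting acceptance probability has the unique maximizer*

$$
g^*=\Big(\frac{|\delta|}{2v}-c\Big)_+,\qquad\text{that is,}\qquad \gamma^*=\Big(\frac{|\Delta S|}{\sqrt n\,L}-\frac{2C}{nT}\Big)_+ .
$$

*Zero friction is therefore optimal if and only if $|\delta|\le2cv$. In that case $I(g^*)=\delta^2/c$, and otherwise $I(g^*)=4v(|\delta|-cv)$.*

Below the threshold, the system is a sufficient heat bath for itself. Two of the four tests of Ref. [1] have no entropy difference at all: the Gaussian tunnel has a constant covariance, and the two modes of the $\phi^4$ model are related by symmetry.

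## III. Examples

In this section the potential is fixed, and no limit is taken.

### A. Gaussian tunnel

In the Gaussian tunnel of Ref. [1], the $n=19$ orthogonal coordinates are independent Gaussians given the CV. Their standard deviations $\sigma_j$ are evenly spaced from $0.5$ to $5$, so the average of $\sigma_j^2$ is less than $9.5$. Each conditional mean changes by $10$ in a jump between the mode centers. Stability of the Verlet scheme requires $h\le1$.

Take $E=\mathbb R^{19}$. The coordinates of $Y$ are independent Gaussians with variances $\sigma_j^2-h^2/4+h^4/(16\sigma_j^2)\le\sigma_j^2$. Theorem II.1(i), Jensen's inequality and $\tau\le K/(4\kappa)$ give

$$
a\le2\Phi\Bigg(-\frac12\sqrt{\sum_j\frac{100}{\sigma_j^2+\tau}}\Bigg)\le2\Phi\Bigg(-\sqrt{\frac{1900}{38+K/\kappa}}\Bigg).
$$

The right-hand side divided by $K/\kappa$ has a maximum of about $1.8\times10^{-4}$ over $K/\kappa\ge1$, reached near $K/\kappa=1250$. The number of force evaluations per accepted jump therefore satisfies

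$$
\frac Ka\ \ge\ 5000\,\frac{2\alpha_1}{1+\alpha_1^2} \tag{3.1}
$$

for every schedule and every stable step size.

Overdamped steering ($\alpha_1=1$) thus needs at least 5000 evaluations per accepted jump, however it is tuned. The best frictionless runs of Ref. [1] use 50 steps per proposal. This is consistent with the gap of about two orders of magnitude reported there.

### B. A tunnel of varying width

Changing the width instead of the mean reverses the ranking. Let

$$
V(z,x)=F_0(z)+\tfrac12k(z)|x|^2,\qquad x\in\mathbb R^n,
$$

where $k$ is smooth and positive, $k(z)=1-z/2$ on $[0,1]$, and $F_0$ is any smooth function making $\mathrm e^{-V}$ integrable. Consider the jump from $z=0$ to $z=1$.

**Proposition III.1.** *Frictionless steering has $a\le \mathrm e^{-n/120}$ for every schedule, step size and number of steps. Overdamped steering with the cosine schedule $z(t_j)=(1-\cos(\pi j/K))/2$ and $h^2=K^{-1/3}$ has $a\ge1-c_1\sqrt n\,K^{-1/3}$, where $c_1$ is a universal constant.*

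The proof is in Appendix E. With friction, $O(n^{3/2})$ steps give an acceptance probability of one half. Without it, the cost is exponential in $n$, however slowly the system is driven.

## IV. Conclusion and outlook

Friction in a steered move trades drag against the ability to change entropy. Our upper bounds quantify this for the algorithm as it is implemented, with a non-linear CV and a finite step size. They are asymptotically attained for general end states, which yields the threshold in Corollary II.4. They also suggest a diagnostic for frictionless steering: compare the entropy difference between the end states with the standard deviation of the energy.

Theorem II.3 has a narrower scope than the upper bounds. It concerns a linear CV, it allows auxiliary intermediate potentials, and it does not count the cost of the time discretization. Its optimal protocol includes a rearrangement for which we give no efficient construction. For a fixed potential and a fixed budget of force evaluations, the best friction may differ from $\gamma^*$, and determining it remains open.

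## Appendix A: Two pathwise identities

### 1. Notation

The first and last thermostat updates preserve $\mu_0$ and $\mu_1$ and do not enter the work, so we discard them. The path then runs from $X_0=(q^0,p^{1/4})$ to $X_1=(q^K,p^{K-1/4})$. We abbreviate $s_i=s_i(X_i)$, and sums over $k$ run from $1$ to $K-1$.

Let $u_k$ and $u_k'$ be the tangential parts of $p^{k-1/4}$ and $p^{k+1/4}$. Put $\eta=(1-\alpha)^2/(1+\alpha)^2$ and $\varsigma=\sqrt{1-\eta^2}$, so that

$$
\kappa=\frac{1-\eta}{1+\eta},\qquad \chi=\frac{1-\eta^2}{2(1+\eta^2)}\le\frac12 .
$$

For $\gamma>0$, define $G_k$ and $\overline G_k$ by

$$
u_k'=\eta u_k+\varsigma G_k,\qquad u_k=\eta u_k'+\varsigma\overline G_k .
$$

The first relation combines the two consecutive thermostat updates at $q^k$. Hence, under $\mathbb P$ and given the past, $G_k$ is a standard Gaussian in the $n$-dimensional tangent space at $q^k$. The same holds for $\overline G_k$ under $\overline{\mathbb P}$, given the future. Moreover,

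$$
G_k+\overline G_k=\sqrt\kappa\,(u_k+u_k'),\qquad G_k-\overline G_k=(u_k'-u_k)/\sqrt\kappa. \tag{A1}
$$

When $\gamma=0$, we have $u_k'=u_k$, and all the martingales below are set to zero.

### 2. Displacement

Let $y_0=\Pi(q^0+q^1)/2$ and $y_1=\Pi(q^{K-1}+q^K)/2$. Since $\Pi\nabla\xi=0$, Eq. (2.1) gives $y_0=Y(X_0)$ and $y_1=Y(q^K,-p^{K-1/4})$. By symmetry in the momentum, the pair $(s_1,y_1)$ has the same law under $\overline{\mathbb P}$ as $(s_1,Y)$ under $\mu_1$.

The two half-kicks at $q^k$ have the same projection on $E$, so $\Pi(p^{k-1/2}+p^{k+1/2})=\Pi(u_k+u_k')$. Summing gives $y_1-y_0=\frac h2\sum\Pi(u_k+u_k')$. Define

$$
N=\frac h{2\sqrt\kappa}\sum\Pi G_k,\qquad \overline N=\frac h{2\sqrt\kappa}\sum\Pi\overline G_k .
$$

Then (A1) yields the first identity,

$$
y_0+N=y_1-\overline N. \tag{A2}
$$

It also yields

$$
h\sum\Pi u_k=(1-\kappa)N+(1+\kappa)\overline N,\qquad h\sum\Pi u_k'=(1+\kappa)N+(1-\kappa)\overline N. \tag{A3}
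$$

Every tangent space contains $E$. Under $\mathbb P$, the vector $N$ is therefore a centered Gaussian with covariance $\tau\,\mathrm{Id}_E$, independent of $X_0$. The same holds for $\overline N$ and $X_1$ under $\overline{\mathbb P}$.

### 3. Entropy

Let $\epsilon_k=(|u_k|^2-n)/2$ and $\epsilon_k'=(|u_k'|^2-n)/2$. The work is the total change of energy minus the heat $\sum(\epsilon_k'-\epsilon_k)$, so

$$
D=s_1-s_0-\sum(\epsilon_k'-\epsilon_k). \tag{A4}
$$

Define

$$
M=\sum\frac{\epsilon_k'-\eta^2\epsilon_k}{1+\eta^2},\qquad \overline M=\sum\frac{\epsilon_k-\eta^2\epsilon_k'}{1+\eta^2}.
$$

Then $M-\overline M=\sum(\epsilon_k'-\epsilon_k)$, which gives the second identity,

$$
(s_1+\overline M)-(s_0+M)=D. \tag{A5}
$$

The $k$-th term of $M$ equals

$$
\frac{\eta\varsigma}{1+\eta^2}\,u_k\cdot G_k+\chi\,(|G_k|^2-n). \tag{A6}
$$

Thus $M$ is the final value of a $\mathbb P$-martingale, with predictable variation

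$$
\langle M\rangle=\sum\Big(\frac{\eta^2\varsigma^2|u_k|^2}{(1+\eta^2)^2}+2n\chi^2\Big)=n\Gamma+\frac{4\eta^2}{1+\eta^2}\,\chi\sum\epsilon_k .
$$

We have no a priori control of the kinetic energy along the path, but the two martingales control it. Indeed, $M+\overline M=2\chi\sum(\epsilon_k+\epsilon_k')$, so $\chi\sum\epsilon_k=(\frac14-\frac\chi2)M+(\frac14+\frac\chi2)\overline M$. Therefore, on every path,

$$
|\langle M\rangle-n\Gamma|\le|M|+|\overline M|. \tag{A7}
$$

Symmetrically, $\overline M$ is a martingale in reversed time under $\overline{\mathbb P}$, and $\langle\overline M\rangle$ satisfies the same bound.

## Appendix B: Proof of Theorem II.1

**(i)** The two sides of (A2) define a single function of the path. Its law is $\omega_0^E$ under $\mathbb P$ and $\omega_1^E$ under $\overline{\mathbb P}$. Total variation cannot increase under a map, so (2.3) gives the claim.

**(ii)** Assume $\gamma>0$. For $A>0$, the density of $\mathcal N(\eta u/A,\varsigma^2\mathrm{Id}/A)$ with respect to $\mathcal N(\eta u,\varsigma^2\mathrm{Id})$ is

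$$
\ell_A(u,u')=A^{n/2}\exp\Big[\frac{1-A}{2\varsigma^2}\Big(|u'|^2-\frac{\eta^2}A|u|^2\Big)\Big].
$$

The function $\psi(r)=r-\eta^2/r$ increases from $0$ to $\varsigma^2$ on $(\eta,1]$. Let $r$ solve $\psi(r)=\varsigma^2\sqrt{1-t^2}$. On this interval, $\mathrm d\log\psi/\mathrm d\log r=(r^2+\eta^2)/(r^2-\eta^2)\ge1/(2\chi)$. Integrating from $r$ to $1$ gives

$$
r\ge(1-t^2)^{\chi}. \tag{B1}
$$

Squaring the equation for $r$ shows that $r+\eta^2/r=(1+\eta^2)\sqrt{1-4\chi^2t^2}$. Hence the numbers

$$
A=r\sqrt{\frac{1-2\chi t}{1+2\chi t}},\qquad B=r\sqrt{\frac{1+2\chi t}{1-2\chi t}}
$$

satisfy $A+\eta^2/B=1+\eta^2-t\varsigma^2$ and $B+\eta^2/A=1+\eta^2+t\varsigma^2$. It follows that

$$
\ell_A(u,u')\,\ell_B(u',u)=r^n\,\mathrm e^{t(|u'|^2-|u|^2)/2}.
$$

Set $\mathcal L=\mathrm e^{ts_0}\prod\ell_A(u_k,u_k')$ and $\overline{\mathcal L}=\mathrm e^{-ts_1}\prod\ell_B(u_k',u_k)$. Successive conditioning shows that $\mathbb E\mathcal L$ and $\overline{\mathbb E}\,\overline{\mathcal L}$ are the two integrals in (2.6). By (A4), $\mathcal L\overline{\mathcal L}=r^{n(K-1)}\mathrm e^{-tD}$. The Cauchy–Schwarz inequality and (2.2) now give

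$$
a\le\mathbb E\,\mathrm e^{-(1+t)D/2}=r^{-n(K-1)/2}\,\mathbb E\sqrt{\mathcal L\,\overline{\mathcal L}\,\mathrm e^{-D}}\le r^{-n(K-1)/2}\sqrt{\mathbb E\mathcal L\ \overline{\mathbb E}\,\overline{\mathcal L}} .
$$

Together with (B1), this proves (2.6). For $\gamma=0$, the same argument works with $r=1$ and $\ell_A=\ell_B=1$.

**(iii)** For a log-concave probability density $f$ on $\mathbb R^n$, the function $b\mapsto n\log b+\log\int f^b$ is concave on $(0,\infty)$ [21]. At $b=1$ it vanishes and has derivative $n-S(f)$, where $S(f)$ is the entropy. Therefore

$$
\int f^{1-t}\le(1-t)^{-n}\mathrm e^{t(S(f)-n)}.
$$

Apply this to the two position densities, with $t$ and $-t$ respectively. The momenta contribute a factor $(1-t^2)^{-n/2}$. Choose the favorable sign in (2.6), and put $m=n(\frac32+\Gamma)$. For $0\le t<1$ we obtain

$$
2\log a\le-t|\Delta S|-m\log(1-t^2)\le-t|\Delta S|+\frac{mt^2}{1-t}.
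$$

The choice $t=|\Delta S|/(2m+|\Delta S|)$ gives (2.7). ∎

## Appendix C: Proof of Theorem II.2

We may assume $n\ge16$. Put $t=\log n$, $\varrho=n^{-1/5}$ and $\Lambda=\sqrt{n(1+\Gamma)}$. All implied constants are universal.

Write $\mathcal H=\{(s,y):bs+e\cdot y\ge r\}$ with $e\in E$, normalized by

$$
b^2\Lambda^2+|e|^2\tau=1.
$$

The second term is absent if $E=\{0\}$. In particular, $|b|\le1/\Lambda\le n^{-1/2}$. Define

$$
J=b(s_0+M)+e\cdot(y_0+N),\qquad \overline J=b(s_1+\overline M)+e\cdot(y_1-\overline N).
$$

By (A2) and (A5), $\overline J-J=bD$.

The measure $\mathbb O=\mathbb P\wedge\overline{\mathbb P}$ has total mass $a$. An event that is unlikely under either path law has small $\mathbb O$-measure, so forward and backward estimates can be used simultaneously.

### 1. A good event

For a standard Gaussian $G\in\mathbb R^n$, a vector $w$ and $|\lambda|\le1/2$,

$$
\log\mathbb E\,\mathrm e^{\lambda(w\cdot G+\chi(|G|^2-n))}=\frac{\lambda^2|w|^2}{2(1-2\lambda\chi)}-\frac n2\big[2\lambda\chi+\log(1-2\lambda\chi)\big]\le\lambda^2(|w|^2+2n\chi^2).
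$$

By (A6), it follows that $\mathbb E\exp(\lambda M-\lambda^2\langle M\rangle)\le1$. Take $\lambda=\pm1/\Lambda$, and use (A7) and $\Lambda\ge4$. Outside an event of $\mathbb P$-probability at most $2\mathrm e^{-t}$,

$$
|M|\le t\Lambda+\langle M\rangle/\Lambda\le(t+1)\Lambda+\tfrac14(|M|+|\overline M|).
$$

The same bound holds for $|\overline M|$ outside an event of $\overline{\mathbb P}$-probability at most $2\mathrm e^{-t}$. Where both hold, adding them gives $|M|+|\overline M|\le4(t+1)\Lambda$.

Next, $\mathbb O(|D|>t)\le2\mathrm e^{-t}$ by (2.2). The variables $e\cdot N$ and $e\cdot\overline N$ are centered Gaussians of variance at most one under their respective laws. Hence the event

$$
\mathcal G=\Big\{|M|+|\overline M|\le4(t+1)\Lambda,\quad \max(|D|,|e\cdot N|,|e\cdot\overline N|)\le t\Big\}
$$

satisfies $\mathbb O(\mathcal G^c)=O(1/n)$. Splitting $\mathcal G$ according to whether $J\ge r$ gives

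$$
a\le\mathbb P(\mathcal G,\ J\ge r)+\overline{\mathbb P}\big(\mathcal G,\ \overline J<r+t/\sqrt n\big)+O(1/n). \tag{C1}
$$

### 2. Gaussian approximation on the good event

By (A6),

$$
bM+e\cdot N=\sum\big[w_k\cdot G_k+b\chi(|G_k|^2-n)\big],\qquad w_k=\frac{b\eta\varsigma}{1+\eta^2}u_k+\frac h{2\sqrt\kappa}e .
$$

Since $\varsigma/\sqrt\kappa=1+\eta$,

$$
\sum|w_k|^2=b^2\big(\langle M\rangle-2n\chi\Gamma\big)+|e|^2\tau+b\,\frac{\eta(1+\eta)}{1+\eta^2}\,h\sum e\cdot u_k .
$$

Let $v_0=b^2n\Gamma(1-2\chi)+|e|^2\tau$, which is deterministic. By (A3) and (A7),

$$
\Big|\sum|w_k|^2-v_0\Big|\le\frac{6t+4}{\sqrt n}\qquad\text{on }\mathcal G. \tag{C2}
$$

Work under $\mathbb P$. Express $G_k$ in a predictable orthonormal frame of the tangent space whose first vector points along $w_k$ (arbitrary if $w_k=0$). The resulting coordinate vectors are i.i.d. standard Gaussians, independent of $X_0$. Let $\zeta_k$ be the first coordinate and $R_k$ the squared norm of the other $n-1$. Then

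$$
bM+e\cdot N=\sum|w_k|\zeta_k+b\chi\sum(R_k-n+1)+b\chi\sum(\zeta_k^2-1).
$$

The last term has variance $2b^2\chi\Gamma\le1/n$.

For the first term, enlarge the probability space so that $\zeta_k$ is the increment of a Brownian motion over $[k-1,k]$. Include $X_0$ and all the $R_k$ in the initial $\sigma$-field, and reveal the remaining part of $G_k$ at time $k$. The Dambis–Dubins–Schwarz theorem gives

$$
\sum|w_k|\zeta_k=\mathcal B\Big(\sum|w_k|^2\Big),
$$

where $\mathcal B$ is a Brownian motion independent of $X_0$ and of the $R_k$. Define

$$
J^*=bs_0+e\cdot y_0+\mathcal B(v_0)+b\chi\sum(R_k-n+1).
$$

By (C2), the Brownian maximal inequality and Chebyshev's inequality,

$$
\mathbb P(\mathcal G,\ |J-J^*|>2\varrho)\le4\exp\Big(-\frac{\varrho^2\sqrt n}{12t+8}\Big)+\frac1{n\varrho^2}=O(\varrho).
$$

The last term of $J^*$ is a sum of $(n-1)(K-1)$ i.i.d. variables and is independent of the other terms. By the Berry–Esseen theorem, replacing it with a Gaussian of variance $2b^2\chi n\Gamma$ changes the distribution function of $J^*$ by $O(n^{-1/2})$. The resulting variable is

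$$
J^{**}=bs_0+e\cdot y_0+\mathcal N\big(0,\ b^2n\Gamma+|e|^2\tau\big),
$$

with an independent Gaussian term. It has exactly the law of $bs+e\cdot y$ under $\omega_0$. Thus

$$
\mathbb P(\mathcal G,\ J\ge r)\le\mathbb P(J^{**}\ge r-2\varrho)+O(\varrho). \tag{C3}
$$

### 3. Removing the shift

Given the initial position, $e\cdot y_0$ depends on at most one component of the initial momentum. The other $n-1$ components add to $s_0$ one half of an independent chi-square variable. By the Berry–Esseen theorem again, $J^{**}$ has an independent summand within Kolmogorov distance $O(n^{-1/2})$ of a Gaussian of variance

$$
\tfrac12b^2(n-1)+b^2n\Gamma+|e|^2\tau\ge\tfrac14 .
$$

Every interval of length $O(\varrho)$ therefore has probability $O(\varrho)$ under the law of $J^{**}$. By (C3), the first term in (C1) is at most $\omega_0(\mathcal H)+O(\varrho)$.

The same argument applies in reversed time, with $-e$ in the definition of $w_k$ and the second formula in (A3). Since $t/\sqrt n=O(\varrho)$, it bounds the second term in (C1) by $\omega_1(\mathcal H^c)+O(\varrho)$. ∎

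## Appendix D: Proof of Theorem II.3

Write $\lambda=\delta/(c+g)$ and $I=I(g)=\lambda^2(c+g)+4gv^2$.

### 1. Upper bound

There is nothing to prove if $I=0$. Otherwise, apply Theorem II.2 to the half-space on which

$$
\lambda\,\frac{s-S_0}{\sqrt n}+\frac{4gv}T\,e\cdot y \tag{D1}
$$

is at least $I/2$. We take $E=\mathbb R^n$ if $g>0$; if $g=0$, the second term is absent.

As $K\to\infty$, we have $\Gamma\to g$, $\tau\to T^2/(4g)$ and $Y\to x$. As $T\to\infty$, the ratio $e\cdot x/T$ tends in probability to $0$ in the initial state and to $v$ in the final state. Finally let $n\to\infty$ and use (2.9). The law of (D1) tends to $\mathcal N(0,I)$ under $\omega_0$, and to $\mathcal N(\lambda\delta+4gv^2,I)=\mathcal N(I,I)$ under $\omega_1$. Hence the right-hand side of (2.8) tends to $2\Phi(-\sqrt I/2)$.

### 2. Reduction of the lower bound to continuous time

Let $V_t(x)$ be smooth in $x$ and piecewise smooth in $t$. Suppose that the solution of

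$$
\mathrm dx=p\,\mathrm dt,\qquad \mathrm dp=-\nabla V_t(x)\,\mathrm dt-\gamma p\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t \tag{D2}
$$

started from $\mu_0$ does not explode. Define

$$
Q=\gamma\int_0^T(n-|p|^2)\,\mathrm dt+\sqrt{2\gamma}\int_0^Tp\cdot\mathrm dB_t,\qquad D_T=s_1(x_T-vTe,p_T)-s_0(x_0,p_0)-Q.
$$

We claim that

$$
\liminf_{K\to\infty}A_g(n,T,K)\ge\mathbb E\big[1\wedge\mathrm e^{-D_T}\big]. \tag{D3}
$$

Use the schedule $z(t_k)=k/K$. With a partition of unity, choose a tunnel satisfying $V(k/K,x)=V_{t_k}(x)$ for $|x|\le K$ and $0<k<K$. Until it leaves a fixed ball, the algorithm is a consistent splitting scheme for an equation with additive noise and Lipschitz coefficients. The first and last half-kicks, and the finitely many jump times of $V_t$, contribute $O(h)$.

By localization, the discrete paths, driven by the increments of $B$, converge uniformly in probability to the solution of (D2). The heat received in one step is $\varsigma^2(|G_k|^2-|u_k|^2)/2+\eta\varsigma\,u_k\cdot G_k$, with $\varsigma^2=2\gamma h+O(h^2)$. Its sum thus converges in probability to $Q$, and (D3) follows from (A4).

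We now construct $V_t$. For most of the time, the system travels at speed $v$ with kinetic temperature

$$
\theta_*=\Big(1+\frac\lambda{2\sqrt n}\Big)^{-1},
$$

so that it exchanges entropy with the bath at a constant rate. We take $n$ large enough that $\theta_*>0$. A short final stage rearranges the state into the target shape. We describe this stage first.

### 3. The final rearrangement

We use the following result of Kazandjian, Pozzoli and Sigalotti [19, Theorem 3 and Corollary 8].

*Let $\rho,\rho'$ be probability densities on $\mathbb R^{2n}$ with $\operatorname{Vol}\{r<\rho<r'\}=\operatorname{Vol}\{r<\rho'<r'\}$ for all $r<r'$. For every $\varepsilon>0$, there are a time $t_*\le\varepsilon$ and piecewise constant controls $b_1,\dots,b_{n+1}$ such that the time-$t_*$ flow $\Psi$ of the Hamiltonian*

$$
\tfrac12|p|^2+\sum_{j\le n}b_j(t)x_j+b_{n+1}(t)\,\mathrm e^{-|x|^2/2}
$$

*satisfies $\|\rho\circ\Psi-\rho'\|_{L^1}<\varepsilon$.*

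Set $\sigma_*=\theta_*^{-1/2}\mathrm e^{g\lambda/\sqrt n}$ and $\Theta(y,w)=(\sigma_*y,\ ve+\sqrt{\theta_*}\,w)$. Let $\mu_*$ be the image of $\mu_0$ under $\Theta$, with density $\mathrm e^{-s_*}$. Then

$$
s_*\circ\Theta=s_0+g\lambda\sqrt n .
$$

With $S_*=S_0+g\lambda\sqrt n$, we have $(S_1-S_*)/\sqrt n\to\lambda c$.

For $i\in\{*,1\}$, let $\Omega_i(r)=\operatorname{Vol}\{s_i\le r\}$, which is at most $\mathrm e^r$. Integrating first over the momentum shows that $\Omega_i$ is continuous and increases strictly from $0$ to $\infty$ on $(\inf s_i,\infty)$. Put $f=\Omega_1^{-1}\circ\Omega_*$. The densities $\mathrm e^{-s_1}$ and $\mathrm e^{-f\circ s_*}$ satisfy the hypothesis of the quoted result.

Convergence in $L^1$ to a positive density implies convergence of the logarithms in $\mu_*$-probability. We may therefore fix controls, independent of $T$ and with $t_*\le1$, such that

$$
\mu_*\big(|s_1\circ\Psi-f\circ s_*|>1/n\big)\le1/n. \tag{D4}
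$$

We also need the asymptotics of $f$. Because the kinetic energy is independent of the position, the characteristic function of $(s_i-S_i)/\sqrt n$ at $t$ is bounded in modulus by $(1+t^2/n)^{-n/4}\le(1+t^2/4)^{-1}$ for $n\ge4$. By (2.9) and Fourier inversion, its density converges uniformly to the density $\varphi_c$ of $\mathcal N(0,c)$.

If $\rho_i$ is the density of $s_i$ under $\mu_i$, then $\Omega_i(r)=\mathrm e^r\int_0^\infty\mathrm e^{-u}\rho_i(r-u)\,\mathrm du$. Consequently, uniformly in $r$,

$$
\sqrt n\,\mathrm e^{-r}\Omega_i(r)=\varphi_c\Big(\frac{r-S_i}{\sqrt n}\Big)+o(1).
$$

For $r=S_*+\zeta\sqrt n$ and fixed $u$, the ratio $\Omega_1(r+u)/\Omega_*(r)$ thus tends to $\mathrm e^u\varphi_c(\zeta-\lambda c)/\varphi_c(\zeta)$. By monotonicity of $\Omega_1$, locally uniformly in $\zeta$,

$$
f(r)-r\to\log\frac{\varphi_c(\zeta)}{\varphi_c(\zeta-\lambda c)}=\frac{\lambda^2c}2-\lambda\zeta. \tag{D5}
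$$

### 4. The transport stage

Let $T'=T-t_*$. Choose smooth functions $\theta>0$ and $m$, independent of $T$, such that $\theta=1$ and $m=0$ near $t=0$, while $\theta=\theta_*$ and $m(t)=v(t+t_*)$ for $t\ge1$. Set

$$
\sigma(t)=\theta(t)^{-1/2}\exp\Big(\gamma\int_0^t(1/\theta-1)\Big).
$$

Introduce coordinates $(y,w)$ by $x=me+\sigma y$ and $p=\dot me+\dot\sigma y+\sqrt\theta\,w$. On $[0,T']$, take

$$
V_t(x)=\theta\,U_0(y)-\tfrac12\sigma(\ddot\sigma+\gamma\dot\sigma)|y|^2-(\ddot m+\gamma\dot m)\,e\cdot x .
$$

Since $\gamma+\dot\sigma/\sigma+\dot\theta/(2\theta)=\gamma/\theta$, Eq. (D2) becomes

$$
\mathrm dy=\frac{\sqrt\theta}\sigma w\,\mathrm dt,\qquad \mathrm dw=-\frac{\sqrt\theta}\sigma\nabla U_0(y)\,\mathrm dt-\frac\gamma\theta w\,\mathrm dt+\sqrt{\frac{2\gamma}\theta}\,\mathrm dB_t .
$$

The energy $H_t=s_0(y_t,w_t)$ satisfies

$$
\mathrm dH_t=\frac\gamma\theta(n-|w|^2)\,\mathrm dt+\sqrt{\frac{2\gamma}\theta}\,w\cdot\mathrm dB_t. \tag{D6}
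$$

As $U_0$ is bounded below, this excludes explosion. Both the Hamiltonian part and the Ornstein–Uhlenbeck part preserve $\mu_0$. Hence $(y_t,w_t)\sim\mu_0$ for all $t\le T'$.

On $[T',T]$, apply the controls of (D4), translated by $vTe$.

### 5. The dissipated work

First let $T\to\infty$ at fixed $n$, so that $\gamma\to0$ and $\gamma T'\to2g$. Here $o(1)$ denotes convergence to zero in probability.

We have $m(T')=vT$ and $\sigma(T')\to\sigma_*$. On $[1,T']$, $\sigma$ is bounded and $\dot\sigma=O(\gamma)$. The final stage has a fixed duration and globally Lipschitz forces. Therefore

$$
(x_T-vTe,\ p_T)=\Psi\big(\Theta(y_{T'},w_{T'})\big)+o(1). \tag{D7}
$$

The intervals $[0,1]$ and $[T',T]$ contribute $o(1)$ to $Q$. On $[1,T']$, so do all terms containing $\dot\sigma y$, because $y_t$ has a fixed finite second moment. The cross term $2\gamma v\int\sqrt{\theta_*}\,e\cdot w\,\mathrm dt=2\gamma v\int\sigma\,\mathrm d(e\cdot y)$ is also $o(1)$, by integration by parts. Define

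$$
\mathcal M=\sqrt{\gamma/2}\int_1^{T'}w\cdot\mathrm dB_t,\qquad Z=\sqrt{2\gamma}\,v\,e\cdot(B_{T'}-B_1).
$$

What remains is

$$
Q=\gamma\int_1^{T'}(n-\theta_*|w|^2-v^2)\,\mathrm dt+2\sqrt{\theta_*}\,\mathcal M+Z+o(1).
$$

Eliminating the time integral with (D6) gives

$$
Q=2gn(1-\theta_*)+\theta_*^2(H_{T'}-H_0)+2\sqrt{\theta_*}(1-\theta_*)\mathcal M-2gv^2+Z+o(1). \tag{D8}
$$

Now let $n\to\infty$ along any sequence $T=T_n$ growing fast enough that the errors in (D8), and in (D7) after applying $s_1$, tend to zero. By (D4) and (D5),

$$
s_1(x_T-vTe,p_T)=H_{T'}+g\lambda\sqrt n+\frac{\lambda^2c}2-\lambda\frac{H_{T'}-S_0}{\sqrt n}+o(1).
$$

From the definition of $\theta_*$,

$$
g\lambda\sqrt n-2gn(1-\theta_*)\to\frac{g\lambda^2}2,\qquad \sqrt n\,(1-\theta_*^2)\to\lambda,\qquad 2\sqrt{n\theta_*}\,(1-\theta_*)\to\lambda .
$$

The variables $(H_t-S_0)/\sqrt n$ and $\mathcal M/\sqrt n$ are tight. The terms in $H_{T'}$ cancel to leading order, leaving

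$$
D_T=\frac I2-\lambda\frac{H_0-S_0}{\sqrt n}-\Big(\frac{\lambda\mathcal M}{\sqrt n}+Z\Big)+o(1).
$$

The expression in parentheses is the final value of a continuous martingale with quadratic variation

$$
\frac\gamma2\int_1^{T'}\Big|\frac{\lambda w_t}{\sqrt n}+2ve\Big|^2\mathrm dt .
$$

Each $w_t$ is a standard Gaussian vector, so this converges in $L^1$ to $g(\lambda^2+4v^2)$. By the Dambis–Dubins–Schwarz theorem, the martingale is asymptotically Gaussian and independent of $H_0$.

With (2.9), we conclude that $D_T\Rightarrow\mathcal N(I/2,I)$. For this law, $\mathbb E[1\wedge\mathrm e^{-D}]=2\Phi(-\sqrt I/2)$. The sequence $T_n$ was arbitrary subject to its growth, so (D3) gives the required bound on the lower limits. ∎

## Appendix E: Proof of Proposition III.1

Here $\Delta S=\frac n2\log2$, and the first claim follows from (2.7) with $\Gamma=0$.

For the second claim, let $k_j=k(z(t_j))\in[\frac12,1]$, so that $|k_{j+1}-k_j|=O(1/K)$. By (2.1), the orthogonal momenta before and after the $j$-th RATTLE update are

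$$
\frac{x^{j+1}-x^j}h+\frac h2k_jx^j\qquad\text{and}\qquad\frac{x^{j+1}-x^j}h-\frac h2k_{j+1}x^{j+1}.
$$

Insert these into the work. The contributions of $F_0$ and of the CV momentum cancel in $D$, and we find

$$
D=\frac12\sum_{j=0}^{K-1}(k_{j+1}-k_j)\,x^j\cdot x^{j+1}+\frac{h^2}8\big(k_K^2|x^K|^2-k_0^2|x^0|^2\big)-\frac n2\log\frac{k_K}{k_0}. \tag{E1}
$$

For $\alpha=1$, the dynamics reads $x^{j+1}=(1-h^2k_j/2)x^j+hG_j$ with i.i.d. standard Gaussians $G_j$. The variance $v_j$ of one coordinate satisfies

$$
v_{j+1}=(1-h^2k_j/2)^2v_j+h^2,\qquad v_0=1.
$$

At frozen $k_j$, this recursion contracts by a factor at most $1-h^2/4$ towards $v_j^*=[k_j(1-h^2k_j/4)]^{-1}$. Since $v_0-v_0^*=O(h^2)$ and $v_{j+1}^*-v_j^*=O(1/K)$,

$$
|v_j-v_j^*|=O\Big(h^2(1-h^2/4)^j+\frac1{Kh^2}\Big).
$$

Moreover, $\mathbb E[x^j\cdot x^{j+1}]=n(1-h^2k_j/2)v_j$ and $(1-h^2k_j/2)v_j^*=1/k_j-h^2/4+O(h^4)$.

Take expectations in (E1). The term $1/k_j$ produces a Riemann sum that cancels the logarithm up to $O(n/K)$. The term $-h^2/4$ cancels the leading part of the boundary term. Hence

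$$
\mathbb ED=O\Big(nh^4+\frac n{Kh^2}\Big)=O(nK^{-2/3}).
$$

By (2.2), $\mathbb ED$ is the relative entropy of $\mathbb P$ with respect to $\overline{\mathbb P}$. Pinsker's inequality gives $1-a\le\sqrt{\mathbb ED/2}$, which proves the claim. ∎
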